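# A SHORT PROOF OF CONSISTENCY FOR THE CARDINAL SERIES ESTIMATOR OF A BAND-LIMITED REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A band-limited function $f\in L^2(\mathbb R)$ is observed at $n$ independent points, uniformly distributed in $[-T,T]$, with centred uncorrelated errors of common finite variance which are independent of the points. Popiński proved that the cardinal series estimator with $2N+1$ Monte Carlo coefficients, and step $\tau$ not exceeding the Nyquist step, is consistent in integrated mean square if $T\to\infty$, $T^2/n\to0$ and $N=[T/(2\tau)]$. We give a shorter proof, valid for any $N\to\infty$. The coefficients of the estimator are the Fourier coefficients of one sample mean, so Bessel's inequality reduces the theorem to the variance of that mean. The same reduction gives his results on pointwise error, on correlated errors and, for bounded independent errors, on strong convergence. It also gives his convergence rates when the Fourier transform of $f$ has bounded variation.

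2020 *Mathematics Subject Classification*: 62G08, 62G20, 94A20.

*Key words and phrases*: band-limited function, cardinal series, random design, empirical Fourier transform, consistency.

## 1. Introduction

Let $BL(\Omega)$ denote the class of functions whose Fourier transform vanishes outside $[-\Omega,\Omega]$. Orthogonal series estimators of such functions were studied by Pawlak and Rafajłowicz for a fixed design [5] and for quasi-random sampling [6], and by Popiński [7] for a uniform random design. The purpose of this note is to simplify the proof of the main consistency theorem of [7], its Theorem 2.1. The other theorems of that paper will follow by the same method. Corresponding theorems carry the same numbers here as there, and no result of [7] is used.

We observe

$$y_j=f(u_j)+\eta_j,\qquad j=1,\dots,n,$$

where $f\in L^2(\mathbb R)\cap BL(\Omega)$ is real-valued and continuous, and the $u_j$ are independent and uniform in $[-T,T]$. The error vector is independent of $(u_1,\dots,u_n)$, with $E\eta_j=0$ and $E\eta_j^2=\sigma^2<\infty$. Except in Section 4, the errors are uncorrelated. Fix $0<\tau\le\pi/\Omega$, write $\operatorname{sinc}t=(\sin t)/t$, and let $s_k(t)=\operatorname{sinc}(\pi(t-k\tau)/\tau)$. The estimator of [7] is

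$$\hat f_n=\sum_{|k|\le N}\hat c_ks_k,\qquad \hat c_k=\frac{2T}{n\tau}\sum_{j=1}^n y_js_k(u_j).\tag{1}$$

In [7] the bias and variance of each $\hat c_k$ are estimated separately and then summed. This requires bounds on the tail integrals of $s_k^2$, which tie $N$ to $T$, and the identity $\sum_k s_k^2=1$. We work instead with the empirical Fourier transform

$$\hat F_n(\omega)=\frac1n\sum_{j=1}^nX_j(\omega),\qquad X_j(\omega)=2Ty_je^{-i\omega u_j}.\tag{2}$$

Monte Carlo transforms of this kind are familiar in signal processing [8]. Computing an integrated risk in the frequency domain is a classical device of density estimation, used by Watson and Leadbetter [9] and, for the sinc kernel, by Davis [2] (see also [3, Lemma 2.1]). Our contribution is to apply it to (1).

We need only the Plancherel and Parseval identities, in the following form. Put

$$J=[-\pi/\tau,\pi/\tau],\qquad \|G\|_J^2=\frac1{2\pi}\int_J|G(\omega)|^2\,d\omega,\qquad a_k(G)=\frac1{2\pi}\int_JG(\omega)e^{ik\tau\omega}\,d\omega .$$

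If $g\in L^2(\mathbb R)$ has Fourier transform $G(\omega)=\int g(t)e^{-i\omega t}\,dt$, then

$$\|G\|_J\le\|g\|,\qquad\text{with equality if } g\in BL(\pi/\tau),\tag{3}$$

and for every $G\in L^2(J)$,

$$\|G\|_J^2=\tau\sum_{k\in\mathbb Z}|a_k(G)|^2.\tag{4}$$

Let $F$ be the transform of $f$. By Fourier inversion, $c_k:=a_k(F)=f(k\tau)$. Define

$$D_T=\int_{|t|>T}f^2(t)\,dt,\qquad R_N=\tau\sum_{|k|>N}c_k^2 .$$

These are tails of a convergent integral and, by (4), of a convergent series. Hence $D_T\to0$ as $T\to\infty$ and $R_N\to0$ as $N\to\infty$.

**LEMMA 1.1.** *For all $T>0$, $N\ge0$ and all values of the observations,*

$$\|f-\hat f_n\|^2\le\|F-\hat F_n\|_J^2+R_N .$$

*Proof.* Direct integration gives

$$s_k(t)=\frac\tau{2\pi}\int_Je^{i\omega(t-k\tau)}\,d\omega .$$

Thus $s_k$ has transform $\tau e^{-ik\tau\omega}\mathbf 1_J(\omega)$. Since $s_k$ is real, the same formula gives $a_k(e^{-i\omega u})=s_k(u)/\tau$, so that $\hat c_k=a_k(\hat F_n)$. Applying (3) and (4) to $f-\hat f_n$, and then (4) to $F-\hat F_n$, we get

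$$\|f-\hat f_n\|^2=\tau\sum_{|k|\le N}|a_k(F-\hat F_n)|^2+R_N\le\|F-\hat F_n\|_J^2+R_N.\qquad∎$$

Section 2 completes the proof of the main theorem and gives the convergence rate. Sections 3, 4 and 5 treat pointwise error, dependent errors and strong convergence, respectively.

## 2. Integrated mean-square error

Fix $\omega$. The variables $X_j=X_j(\omega)$ satisfy

$$EX_j=\int_{-T}^Tf(t)e^{-i\omega t}\,dt=:F_T(\omega),\qquad E|X_j|^2=4T^2Ey_j^2\le2T\|f\|^2+4T^2\sigma^2 .$$

The errors are centred and independent of the points, and the points are independent of each other. Therefore, for $j\ne l$,

$$EX_j\overline{X_l}-|F_T(\omega)|^2=4T^2\,|Ee^{-i\omega u_1}|^2\,E\eta_j\eta_l.\tag{5}$$

The right side is zero, so $\hat F_n(\omega)$ is a mean of $n$ uncorrelated variables, and

$$E|F(\omega)-\hat F_n(\omega)|^2\le\frac{2T\|f\|^2+4T^2\sigma^2}{n}+|F(\omega)-F_T(\omega)|^2 .$$

Integrate over $J$, which has length $2\pi/\tau$. Since $F-F_T$ is the transform of $f\mathbf 1_{\{|t|>T\}}$, (3) gives $\|F-F_T\|_J^2\le D_T$. By Lemma 1.1,

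$$E\|f-\hat f_n\|^2\le\frac{2T\|f\|^2+4T^2\sigma^2}{n\tau}+D_T+R_N.\tag{6}$$

This proves the main theorem.

**THEOREM 2.1.** *Let $f\in L^2(\mathbb R)\cap BL(\Omega)$ and $\tau\le\pi/\Omega$. If $T(n)\to\infty$, $N(n)\to\infty$ and $T(n)^2/n\to0$, then*

$$\lim_{n\to\infty}E\|f-\hat f_n\|^2=0 .$$

*In particular, this holds for $N(n)=[T(n)/(2\tau)]$, where $[\,\cdot\,]$ is the integer part.*

To obtain a rate we need decay of $f$. It comes, as in [7], from an integration by parts.

**LEMMA 2.1.** *If $F$ has bounded variation on $[-\Omega,\Omega]$ and $N=[T/(2\tau)]$, then $D_T+R_N=O(1/T)$ as $T\to\infty$.*

*Proof.* Extended by zero, $F$ has finite total variation on $\mathbb R$; call it $2\pi A$. For $t\ne0$, integration by parts in the inversion formula gives

$$|f(t)|=\frac1{2\pi|t|}\Big|\int_{\mathbb R}e^{i\omega t}\,dF(\omega)\Big|\le\frac A{|t|}.$$

Hence $D_T\le2A^2/T$ and, for $N\ge1$, $R_N\le(2A^2/\tau)\sum_{k>N}k^{-2}\le2A^2/(\tau N)$. ∎

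Inserting this in (6) gives the following.

**COROLLARY 2.1.** *If $F$ has bounded variation, $T(n)=n^{1/3}$ and $N(n)=[T(n)/(2\tau)]$, then $E\|f-\hat f_n\|^2=O(n^{-1/3})$.*

## 3. Pointwise mean-square error

If $g\in L^2(\mathbb R)\cap BL(\pi/\tau)$ is continuous and has transform $G$, then Fourier inversion, the Cauchy–Schwarz inequality and (3) give

$$\sup_{x\in\mathbb R}|g(x)|^2\le\Big(\frac1{2\pi}\int_J|G|\Big)^2\le\frac{\|g\|^2}\tau.\tag{7}$$

This standard inequality is Lemma 5.1 of [7], where it serves only to bound the observations. It applies equally to $g=f-\hat f_n$, so the pointwise results need no further argument.

**THEOREM 3.1.** *Under the assumptions of Theorem 2.1,*

$$\lim_{n\to\infty}E\sup_{x\in\mathbb R}\,(f(x)-\hat f_n(x))^2=0 .$$

**COROLLARY 3.1.** *Under the assumptions of Corollary 2.1,*

$$E\sup_{x\in\mathbb R}\,(f(x)-\hat f_n(x))^2=O(n^{-1/3}).$$

In [7] the supremum stands outside the expectation. It is taken over a compact interval in the theorem and over $|x|\le N(n)\tau$ in the corollary.

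## 4. Dependent observation errors

Now allow the errors to be correlated, and put $v_n=E(n^{-1}\sum_{j=1}^n\eta_j)^2$. We have $n^{-2}\sum_{j\ne l}E\eta_j\eta_l\le v_n$. By (5), the covariances therefore add at most $v_n|2TEe^{-i\omega u_1}|^2$ to the variance of $\hat F_n(\omega)$. The function $2TEe^{-i\omega u_1}$ is the transform of $\mathbf 1_{[-T,T]}$, whose squared norm is $2T$. So by (3), the bound (6) becomes

$$E\|f-\hat f_n\|^2\le\frac{2T\|f\|^2+4T^2\sigma^2}{n\tau}+2Tv_n+D_T+R_N.\tag{8}$$

Together with (7), this proves the next result.

**THEOREM 4.1.** *Theorems 2.1 and 3.1 remain true for correlated errors if in addition $T(n)v_n\to0$.*

For stationary errors with $E\eta_j\eta_{j+l}=r(l)$ we have

$$v_n\le\frac1n\Big(\sigma^2+2\sum_{l=1}^{n-1}|r(l)|\Big).$$

If $\sum_l|r(l)|<\infty$ (short range dependence), then $v_n=O(1/n)$, and both theorems and both corollaries of Sections 2 and 3 hold unchanged.

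If $|r(l)|\le Hl^{-\gamma}$ with $0<\gamma<1$, which covers the long range dependence considered in [7], then $v_n=O(n^{-\gamma})$. The additional condition is then satisfied when $T(n)/n^\gamma\to0$. Our conditions $T(n)^2/n\to0$ and $T(n)/n^\gamma\to0$ both follow from the condition $T(n)^2/n^\gamma\to0$ of [7]. Moreover, Lemma 2.1 makes the right side of (8) of order $T^2/n+T/n^\gamma+1/T$, which gives the following rate.

**COROLLARY 4.1.** *Suppose $F$ has bounded variation and $|r(l)|\le Hl^{-\gamma}$ with $0<\gamma<1$. Let $T(n)=n^\alpha$ with $0<\alpha\le\min(1/3,\gamma/2)$, and $N(n)=[T(n)/(2\tau)]$. Then $E\|f-\hat f_n\|^2$ and $E\sup_x(f(x)-\hat f_n(x))^2$ are $O(n^{-\alpha})$.*

The choice $\alpha=\gamma/3$ gives the rate in [7]. The largest admissible $\alpha$ gives a faster one.

## 5. Strong convergence

In this section the errors are independent and $|\eta_j|\le M_\eta$ a.s. for a positive constant $M_\eta$. By (7), $|y_j|\le M:=M_\eta+\tau^{-1/2}\|f\|$. As in [7], we use the Borel–Cantelli lemma and Hoeffding's inequality [4, Theorem 2]: the mean $\bar\xi$ of $n$ independent variables with values in $[-b,b]$ satisfies

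$$P\{|\bar\xi-E\bar\xi|>x\}\le2e^{-nx^2/(2b^2)},\qquad x>0 .$$

Apply it, with $b=2TM$, to the real and imaginary parts of (2). For

$$W(\omega)=\frac{n}{32M^2T^2}\,|\hat F_n(\omega)-F_T(\omega)|^2$$

we obtain $P\{W(\omega)>w\}\le4e^{-2w}$, whence

$$Ee^{W(\omega)}=1+\int_0^\infty e^wP\{W(\omega)>w\}\,dw\le5 .$$

The average of $W$ over $J$ is $\overline W=n\tau\|\hat F_n-F_T\|_J^2/(32M^2T^2)$. Jensen's inequality gives $Ee^{\overline W}\le5$, and so $P\{\overline W>2\ln n\}\le5/n^2$. By the Borel–Cantelli lemma, almost surely $\overline W\le2\ln n$ for all large $n$, however the samples for different $n$ are related. Finally,

$$\|F-\hat F_n\|_J^2\le2\|\hat F_n-F_T\|_J^2+2D_T ,$$

so Lemma 1.1 shows that almost surely, for all large $n$,

$$\|f-\hat f_n\|^2\le\frac{128M^2T^2\ln n}{n\tau}+2D_T+R_N.\tag{9}$$

The next two theorems follow from (9), the second with the help of Lemma 2.1.

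**THEOREM 5.1.** *Let the errors be independent and uniformly bounded. If $T(n)\to\infty$, $N(n)\to\infty$ and $T(n)^2(\ln n)/n\to0$, then $\|f-\hat f_n\|^2\to0$ a.s. In particular, this holds for $T(n)=n^\beta$ with $0<\beta<1/2$ and $N(n)=[T(n)/(2\tau)]$.*

**THEOREM 5.2.** *Let the errors be independent and uniformly bounded, let $F$ have bounded variation, and let $N(n)=[T(n)/(2\tau)]$. Then, almost surely,*

$$\|f-\hat f_n\|^2=\begin{cases}O(n^{-1/4})&\text{if }T(n)=n^{1/4},\\ O\big(((\ln n)/n)^{1/3}\big)&\text{if }T(n)=(n/\ln n)^{1/3}.\end{cases}$$

Here $\psi_n=O(r_n)$ a.s. means that $\limsup\psi_n/r_n<\infty$ a.s. This implies that $b_n\psi_n/r_n\to0$ a.s. whenever $b_n\to0$, which is the definition used in [7]. That paper obtains Theorem 5.1 for $\beta<1/3$, and Theorem 5.2 for $T(n)=n^{1/4}$ with the rates $n^{-\delta}$, $\delta<1/4$.

## 6. Conclusions

The main theorem of [7] follows from Lemma 1.1 and the variance of a sample mean. The reason is that $|e^{-i\omega u}|=1$, so one variance bound serves for every frequency, while the Plancherel identity bounds the whole bias at once. The argument dispenses with:

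- the moments of the individual coefficients and the identity $\sum_ks_k^2=1$;
- the tail estimates for $s_k$, and with them any relation between $N$ and $T$ in the consistency theorems;
- the separate pointwise analysis, including the uniform convergence of the cardinal series and the estimate of its remainder;
- the union bounds over the coefficients in the two proofs of strong convergence.

The only loss is in a constant. The factor multiplying $D_T$ in (6) is $1$, whereas the corresponding factor in [7] tends to $5/\pi^2$ for $N=[T/(2\tau)]$. This affects none of the theorems or rates.

The improvement in Section 4 reflects a known phenomenon: under a random design, long range dependence need not slow down estimation. See Csörgő and Mielniczuk [1] for kernel estimators and Yang [10] for minimax rates. We make no claim that the rates above are optimal.
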